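# Dynamic Logit Estimation under an Unknown State Aggregation Is Equivalent to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation is a standard way to make a high-dimensional dynamic discrete choice model estimable, but the right aggregation is seldom known. Suppose that the agent's choice probabilities are constant on the cells of some member of a given family of aggregations. We determine the families for which the structural parameters can be estimated. The setting has logit shocks, bounded linear rewards, bounded log choice probabilities, unknown transitions, panel data, and given instruments that satisfy a rank condition.

We prove two characterizations, each valid for every family. First, a polynomial-time estimator that tolerates slightly suboptimal agents exists if and only if the family's cellwise-constant probabilities can be learned from labeled examples in polynomial time. For two-cell aggregations, the tolerance requirement can be dropped. Second, for optimal agents, the worst-case error from $N$ trajectories has order $N^{-1/2}$ if the unions of cells have finite VC dimension, and does not tend to zero otherwise.

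The positive results need no model of the Q-function and also cover agents who optimize only over aggregated policies. The converses hold with one parameter, two actions, and an aggregation that preserves the Q-function exactly.

## 1 Introduction

A dynamic discrete choice model (DDM) explains a sequence of decisions through a reward function with a few structural parameters. Estimating them in a large state space is a central difficulty in both econometrics and inverse reinforcement learning (Rawat and Rust, 2026).

Geng, Nassif and Manzanares (2023) address this with SAmQ, which estimates the Q-function, clusters states with similar Q-values, and applies the likelihood method of Rust (1987) to the clusters. Their analysis assumes that the first step succeeds. This leaves a basic question open. *If a good aggregation exists but is unknown, when can the parameters be estimated?* One might hope to avoid learning the aggregation, since only a few numbers are wanted. One might also fear that the dynamics make estimation harder than any static learning problem.

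Earlier work follows three approaches. (i) Aggregation methods construct a smaller model or bound the error it causes (Barzegary and Yoganarasimhan, 2022; Geng et al., 2023; Tercan et al., 2026). (ii) Two-step methods combine estimated choice probabilities with a model of the transitions (Hotz and Miller, 1993; Hotz et al., 1994; Bajari et al., 2007). (iii) Machine learning methods also fit value functions or related nuisance functions, under approximation or rate conditions on them (Adusumilli and Eckardt, 2019; Chernozhukov et al., 2022; Kang et al., 2025; van der Laan et al., 2025a,b). All three supply sufficient conditions.

This paper gives conditions that are necessary and sufficient for every family of aggregations. We assume logit shocks, bounded linear rewards and log choice probabilities, panel data, and instruments satisfying a rank condition. The transitions are unknown and unrestricted. Theorem 1 shows that polynomial-time estimation, with some tolerance for suboptimal agents, is equivalent to polynomial-time supervised learning of the family. Theorem 3 shows that one VC dimension decides between root-$N$ estimation and the failure of uniform consistency.

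The results have three consequences. First, the learning step cannot be bypassed: an estimator of a single entry payoff can be converted into an accurate predictor of choices over the whole state space. Second, nothing else about the state space has to be learned. The aggregation need not preserve the Q-function, and no dynamic program is solved. Third, agents may themselves aggregate states, and may be far from optimal as a result.

The proofs borrow from several areas. Our moment condition is a policy-gradient condition, as in Pirotta and Restelli (2016), and is related to the perturbed policies of Bajari et al. (2007). The reduction from estimation to learning is a two-step estimator in that tradition. Our bias correction adapts the weights that Wang and Shah (2020) developed for sparse logistic propensity scores. The converse uses the hybrid argument (Yao, 1982), in the manner of the equivalences between learning and refutation of Vadhan (2017) and Kothari and Livni (2018). It then applies boosting by splitting and merging (Mansour and McAllester, 2002; Kalai, 2004). The new ingredient in the converse is a DDM that can be simulated from one noisy label per state and whose structural parameter measures how predictable those labels are.

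## 2 Background

### 2.1 Dynamic Discrete Choice Models

The state space $\mathcal S$ is countable, there are $n_a\ge2$ actions, and the discount factor $\gamma\in(0,1)$ is known. The transitions and the initial distribution are unknown. The reward is
$$r(s,a;\theta)=r_0(s,a)+\theta^\top\phi(s,a),\qquad \theta\in\mathbb R^d,$$
with $r_0$ and $\phi$ known. Under logit shocks and the true parameter $\theta^*$, a policy $\pi$ has value
$$J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\big[r(S_t,A_t;\theta^*)-\log\pi(A_t|S_t)\big].$$
The *optimal* agent uses $\pi^*(a|s)\propto e^{Q^*(s,a)}$, where
$$Q^*(s,a)=r(s,a;\theta^*)+\gamma\,\mathbb E[V^*(s')\mid s,a],\qquad V^*(s)=\log\sum_a e^{Q^*(s,a)}.$$

From now on $\pi$ is the observed agent's stationary policy, and $\pi(s)$ is its vector of choice probabilities. Its *regret* is $J(\pi^*)-J(\pi)$.

**Assumption 1.** We have $|r_0|\le R$, $\|\phi\|_\infty\le1$, and $\theta^*\in\Theta:=\{\theta:\|\theta\|_1\le R\}$. Each $\pi(s)$ lies in the set $\Sigma_B$ of probability vectors with all entries at least $e^{-B}$.

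Write $M=1+2R+B$. For optimal agents the last condition is automatic, with $B=\log n_a+4R/(1-\gamma)$.

The data are $N$ independent trajectories. From each we extract a *record*
$$(s,a,s^+,a^+)=(S_t,A_t,S_{t+1+t'},A_{t+1+t'}),$$
where $t,t'$ are drawn independently from the law $(1-\gamma)\gamma^k$, $k\ge0$. A panel of length $O(\log(N/\delta)/(1-\gamma))$ contains all the records with probability $1-\delta$. For a function $\psi(s,a)$, put
$$\overline\psi=\psi(s,a)+\frac{\gamma}{1-\gamma}\psi(s^+,a^+).$$
Given $(s,a)$, this is an unbiased estimate of the discounted sum of $\psi$. Our converses hold even for estimators that see whole trajectories.

### 2.2 Families of State Aggregations

An *aggregation* is a partition $\Pi$ of a set $\mathcal X$ into cells. Let $\mathcal P$ be any nonempty family of aggregations. The state space consists of $\mathcal X$ and four auxiliary states that are never merged. They are needed only for the converses and may be unreachable.

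A policy is *$\mathcal P$-aggregated* if it is constant on the cells of some unknown $\Pi\in\mathcal P$. This holds for an optimal agent whenever $Q^*$ is constant on those cells, which is the case of zero *Q error* in Geng et al. (2023). It is a weaker requirement, because it does not restrict how $V^*$ varies within a cell.

Let $\mathcal C$ consist of all sets that are unions of cells of a single $\Pi\in\mathcal P$. Let $v$ be the VC dimension of $\mathcal C$.

### 2.3 Supervised Learning

For computational statements, $\mathcal X=\{0,1\}^D$ and $\mathcal P=(\mathcal P_D)_{D\ge1}$. The following definition is from the probabilistic concept framework of Kearns and Schapire (1994).

**Definition 1.** Let $\nu$ be any distribution on $\mathcal X$, and let $p:\mathcal X\to[0,1]$ be constant on the cells of some $\Pi\in\mathcal P_D$. An *example* is a pair $(x,b)$ with $x\sim\nu$ and $b\sim\mathrm{Bernoulli}(p(x))$. The family is *learnable* if one algorithm, for all such $\nu$ and $p$, uses independent examples and time $\mathrm{poly}(D,1/\epsilon)$ to output, with probability at least $0.9$, a circuit $f$ with $\mathbb E_\nu(f-p)^2\le\epsilon$.

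Known functions such as $\phi$ are evaluated at unit cost. Real numbers are carried to polynomially many bits, and we ignore the resulting exponentially small errors.

## 3 Instruments and Entry Models

### 3.1 Instruments

An instrument is a direction in which the agent could alter its behavior.

**Definition 2.** An *instrument* is a known function $g(s,p,a)\in[-1,1]$, where $p$ is a probability vector, such that $\sum_ap_a\,g(s,p,a)=0$. It has a known gradient $\dot g(s,p,a)\in[-1,1]^{n_a}$ with
$$|g(s,p',a)-g(s,p,a)-\dot g(s,p,a)^\top(p'-p)|\le\|p'-p\|_1^2 .$$

An example is $g=z(s)(\mathbf 1\{a=a_0\}-p_{a_0})$ with $|z|\le1$. For a policy $f$, abbreviate $g^f=g(s,f(s),a)$.

Given instruments $g_1,\dots,g_m$, define
$$H_{jk}=\mathbb E\big[g_j^\pi\,\overline{\phi_k}\big],\qquad b_j=\mathbb E\big[g_j^\pi\,\overline{r_0-\log\pi}\big].$$

**Assumption 2.** For some $\kappa>0$, $\|Hz\|_\infty\ge\kappa\|z\|_\infty$ for all $z\in\mathbb R^d$.

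This is the usual rank condition for moment estimation. The agent's *slack* is the most it could gain by moving along an instrument:
$$\eta=\max_{j\le m}\ \sup_{|t|\le1}\ J\big(\pi\cdot(1+tg_j^\pi)\big)-J(\pi).$$
Slack never exceeds regret, so it is zero for optimal agents.

Slack is also zero if $\pi$ is merely the best policy that is constant on the cells of some aggregation, provided the instruments depend on $s$ only through $p$. The altered policies are then constant on the same cells.

**Lemma 1.** Under Assumption 1, $\|H\theta^*+b\|_\infty\le3\sqrt{M\eta}/(1-\gamma)$.

### 3.2 Entry Models

An *entry model* has actions $\pm1$ and one parameter. Its auxiliary states are a start $o$, two outcomes $y=\pm1$, and an absorbing state $\perp$.

- At $o$, action $-1$ leads to $\perp$. Action $+1$ (entry) pays $\theta^*$ and leads to $x\sim\nu$.
- At $x\in\mathcal X$, each action leads to a random outcome $y$.
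- Outcome $y$ pays $y/\gamma$ and leads to $\perp$.

All other rewards are zero. The single instrument is $\mathbf 1\{s=o\}(\mathbf 1\{a=1\}-p_1)$. We require Assumptions 1 and 2 with $R=1/\gamma$, $B=\log4$, and $\kappa=(1-\gamma)/5$. The model is *exact* for $\mathcal P$ if both $\pi$ and $Q^*$ are constant on the cells of one $\Pi\in\mathcal P$.

Define
$$F(z)=(1-z^2)\operatorname{artanh}z,\qquad I(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z).$$
Then $|F(z)-z|\le|z|^3$, $I''\ge1$, and $z^2/2\le I(z)\le z^2$.

**Lemma 2.** Let $u:\mathcal X\to[-\frac14,\frac14]$. Let $q(z)=q_0+q_1z-cz^2$ satisfy $|c|\le1$, $|q(u(x))|\le\frac12$ for all $x$, and
$$\Delta:=\sup_x|q(u(x))-F(u(x))|\le\tfrac14.$$
Writing $u=u(x)$, set
$$\pi(a|x)=\frac{1+au}2,\qquad \mathbb E[y\mid x,a]=cu+\frac{a\,q(u)}{1+au},\qquad \theta^*=\gamma\,\mathbb E_\nu[I(u)-cu],$$
and let $\pi$ be uniform on the auxiliary states. Then:

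1. Both $\pi$ and $\pi^*$ give entry models, and on $\mathcal X$ the functions $\pi$ and $Q^*$ depend only on $u(x)$.
2. The law
$$\mathbb P(a,y\mid x)=\tfrac14\big[(1+au)(1+cuy)+ay\,q(u)\big]\tag{1}$$
is affine in $u$.
3. The regret of $\pi$ is at most $\Delta^2$. So is the Kullback–Leibler divergence of its trajectory law from that of $\pi^*$.

Because (1) is affine, a noisy label can stand in for $u(x)$ when we simulate a trajectory. Because $I$ is strictly convex, $\theta^*$ reveals whether $u$ varies across states. These two facts drive the converses.

## 4 DDM Estimation from Choice Probabilities

The estimator takes a finite set $\mathcal F$ of candidate policies with values in $\Sigma_B$. Fix $\delta\in(0,\frac12]$, and put $L_0=\log(2md/\delta)$ and $L=L_0+\log|\mathcal F|$. Split the records into three folds of size $n=\lfloor N/3\rfloor$.

**Step 1: Fit choices.** On fold 1, choose $\hat f\in\mathcal F$ to maximize the average of $\log f(a|s)+\log f(a^+|s^+)$.

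**Step 2: Estimate the moments.** Take an instrument $g$ and one of the variables
$$Y\in\big\{\overline{\phi_1},\dots,\overline{\phi_d},\ \overline{r_0-\log\hat f}\big\}.$$
Let $Y_{\max}$ be $1/(1-\gamma)$ for the first $d$ variables and $M/(1-\gamma)$ for the last.

For $h:\mathcal S\to\mathbb R^{n_a}$, let $\hat\Gamma(h)$ be the fold-2 average of $Y\,\dot g(s,\hat f(s),a)^\top h(s)$. Using the states $s_i$ of fold 3, put
$$\Gamma_w(h)=\frac1n\sum_iw_i^\top h(s_i),\qquad \|h\|_n^2=\frac1n\sum_i\|h(s_i)\|_1^2 .$$
Choose weights $w_i\in[-Y_{\max},Y_{\max}]^{n_a}$ that minimize
$$\max_{f\in\mathcal F}\ \frac{|\Gamma_w(f-\hat f)-\hat\Gamma(f-\hat f)|}{\|f-\hat f\|_n+\sqrt{L/n}}.\tag{2}$$
With $e_a$ the unit vector of action $a$, compute on fold 3
$$\hat\Psi(g,Y)=\frac1n\sum_i\Big[g(s_i,\hat f(s_i),a_i)\,Y_i+w_i^\top\big(e_{a_i}-\hat f(s_i)\big)\Big].$$
Set $\hat H_{jk}=\hat\Psi(g_j,\overline{\phi_k})$. Set $\hat b_j$ equal to $\hat\Psi(g_j,\overline{r_0-\log\hat f})$ minus the fold-3 average of $g_j^{\hat f}$.

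**Step 3: Solve a linear program.** Return $\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat H\theta+\hat b\|_\infty$.

The weights remove the first-order effect of the error in $\hat f$ without a model of the value function.

## 5 Theory

All proofs are in the Supplements.

### 5.1 Computational Analysis

**Theorem 1.** Let $\mathcal P=(\mathcal P_D)$ be any family, and fix a rational discount factor for the entry models. The following are equivalent.

**(a)** $\mathcal P$ is learnable.

**(b)** One algorithm works for every DDM that satisfies Assumptions 1 and 2 and has a $\mathcal P$-aggregated policy. Given $R,B,\kappa,\epsilon$, it runs in time polynomial in $D,n_a,d,m,M,1/(1-\gamma),1/\kappa,1/\epsilon$. With probability at least $0.9$,
$$\|\hat\theta-\theta^*\|_\infty\le\epsilon+\frac{6\sqrt{M\eta}}{\kappa(1-\gamma)}.$$

**(c)** There are a polynomial $\Lambda$ and an algorithm running in time $\mathrm{poly}(D,1/\epsilon)$ such that, in every exact entry model, with probability at least $0.9$,
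$$|\hat\theta-\theta^*|\le\epsilon+\Lambda(D)\sqrt{\mathrm{regret}}.$$

If every aggregation has at most two cells, these are also equivalent to:

**(d)** Statement (c) holds for optimal agents.

Thus an algorithm for a one-parameter, three-period problem yields an algorithm for all the models in (b). The tolerance in (c) has the best possible order in the regret, by Theorem 3(iv). Without any tolerance, a converse still holds for every family.

**Corollary 1.** For any family, (d) implies that the sets in $\mathcal C$ can be learned in polynomial time, under every distribution, from labels flipped independently at any fixed rate below $1/2$.

For example, let each aggregation split $\mathcal X$ by a parity of the state variables. Then (d) would give a polynomial-time algorithm for learning parity with noise, which is conjectured not to exist (see Blum et al., 2003). Yet these models have optimal agents, zero Q error, and at most six aggregated states.

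Likewise, let each aggregation retain $\lfloor\log_2D\rfloor$ unknown variables. Then (d) would give a polynomial-time algorithm for the junta problem of Mossel et al. (2004).

### 5.2 Non-Asymptotic Analysis

Below, $C$ denotes an absolute constant and $N\ge8$. For a policy $f$, put
$$\alpha(f)=\mathbb E\big[\|\pi(s)-f(s)\|_1+\|\pi(s^+)-f(s^+)\|_1\big].$$
For $\omega\ge0$, define
$$\mathrm{Bound}(\omega)=\frac{C}{\kappa(1-\gamma)}\left[M\sqrt{\frac{L_0}N}+M^2\omega+\sqrt{M\eta}\right].$$

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-\delta$, the estimator of Section 4 satisfies
$$\|\hat\theta-\theta^*\|_\infty\le\mathrm{Bound}\Big(\min_{f\in\mathcal F}\alpha(f)+\frac LN\Big).$$

The complexity of $\mathcal F$ appears only in a term of order $1/N$. The bound involves neither the Q error nor the probability of the rarest cell.

**Theorem 3.** Let $\mathcal P$ be any family.

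**(i)** If $v<\infty$, there is an estimator such that, under Assumptions 1 and 2 and for every $\mathcal P$-aggregated policy, with probability at least $1-\delta$,
$$\|\hat\theta-\theta^*\|_\infty\le\mathrm{Bound}\Big(\frac{v(n_a+\log v)\log(Nmd/\delta)}N\Big).$$

**(ii)** For every estimator there is an exact entry model with an optimal agent in which, with probability at least $1/4$,
$$|\hat\theta-\theta^*|\ge\max\Big\{\frac1{4\sqrt N},\ \frac\gamma{64}\min\Big(1,\frac{\sqrt v}N\Big)\Big\}.$$

**(iii)** For the family that splits $\{0,1\}^D$ by one coordinate, with $D\ge2$, statement (ii) also holds with the lower bound $\frac\gamma{320}\min(1,v/N)$.

**(iv)** If regret up to $\eta_0\le1$ is allowed, statement (ii) also holds with the lower bound $\sqrt{\eta_0}/2$.

For optimal agents, the worst-case error therefore has order $N^{-1/2}$ if $v<\infty$, and stays above a constant if $v=\infty$. No family has an intermediate rate. Part (iii) shows that the dependence on $v$ in (i) cannot be improved in general, apart from logarithms.

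The restriction on the policy can also come from the agent's own limitations.

**Corollary 2.** Let the reachable states lie in $\{0,1\}^D$. Suppose that the agent selects a decision tree, and choice probabilities at its leaves, to maximize $J(\pi)-c_0\cdot(\text{number of leaves})$, where $c_0>0$ is known. Suppose that Assumptions 1 and 2 hold with instruments that depend on $s$ only through $p$. Then $\eta=0$, and an estimator achieves, with probability at least $1-\delta$,
$$\|\hat\theta-\theta^*\|_\infty\le\mathrm{Bound}\Big(\frac{(1+R/c_0)(\log D+n_a\log N)+L_0}N\Big).$$

Maximum likelihood on the full state can be inconsistent for such agents. Take independent uniform states $x\in\{0,1\}$, actions $a\in\{0,1\}$, and reward $\theta^*ax$. An agent that merges the two states has log-odds $\theta^*/2$, so the full-state likelihood estimate converges to $\theta^*/2$. The instrument $a-p_1$ recovers $\theta^*$.

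## 6 Conclusion and Future Work

Under Assumptions 1 and 2, with panel data and unknown transitions, supervised learning of the aggregation family determines when structural estimation is feasible.

Four questions remain. (i) Is (d) equivalent to (a) for families with more than two cells? (ii) What is the computational cost of finding instruments when none are given? (iii) Can the root-$N$ rate always be attained efficiently for a learnable family? The estimator in Theorem 3 enumerates candidates, and we claim only a polynomial rate for the one in Theorem 1. (iv) What is the corresponding characterization when only one-step transitions are observed?

# Supplements

The symbol $\lesssim$ hides absolute constants.

## A Technical Lemmas

### A.1 Proof of Lemma 1

Let $V^\pi$ be the entropy-augmented value function of $\pi$, and let $Q^\pi(s,a)=r(s,a;\theta^*)+\gamma\mathbb E[V^\pi(s')|s,a]$. For $g=g_j$, define
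$$G(s)=\sum_a\pi(a|s)\,g^\pi\,\big(Q^\pi(s,a)-\log\pi(a|s)\big).$$
Then $|G|\le M/(1-\gamma)$. If $\mu$ is the law of the record's state $s$, then $\mathbb E_\mu G=(H\theta^*+b)_j$.

Let $\pi_t=\pi(1+tg^\pi)$, and let $\mu_t$ be its normalized discounted state distribution. Telescoping $V^\pi$ along trajectories of $\pi_t$ gives the performance difference identity (Kakade and Langford, 2002):
$$J(\pi_t)-J(\pi)=\mathbb E_{\mu_t}\big[tG(s)-\mathrm{KL}(\pi_t(s)\|\pi(s))\big].$$
The divergence is at most the corresponding $\chi^2$ divergence, and so at most $t^2$.

Let $P_t$ be the state transition matrix under $\pi_t$. Then $\mu_t-\mu=\gamma\mu(P_t-P_0)(\mathrm{Id}-\gamma P_t)^{-1}$, so $\|\mu_t-\mu\|_1\le|t|/(1-\gamma)$. Hence
$$\eta\ge t\,\mathbb E_\mu G-At^2,\qquad A=\frac{2M}{(1-\gamma)^2}.$$
The choice $t=\mathbb E_\mu G/(2A)\in[-1,1]$ gives $|\mathbb E_\mu G|\le2\sqrt{A\eta}\le3\sqrt{M\eta}/(1-\gamma)$. ∎

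### A.2 Proof of Lemma 2

The transitions are valid because $|\mathbb E[y|x,a]|\le\frac14+\frac23<1$. Multiplying the action and outcome probabilities gives (1), and the terms in $u^2$ cancel.

Subtract $\log2$ from every reward, which changes neither policies nor regret. Then $V^*(\perp)=0$, $V^*(y)=y/\gamma$, and
$$Q^*(x,a)=cu+\frac{a\,q(u)}{1+au}.$$
The optimal log-odds at $x$ are $2q(u)/(1-u^2)$, while those of $\pi$ are $2F(u)/(1-u^2)$. They differ by at most $32\Delta/15$. Two Bernoulli laws whose log-odds differ by $z$ have divergence at most $z^2/8$. Thus $k(x):=\mathrm{KL}(\pi(x)\|\pi^*(x))\le\Delta^2$.

Next, $V^\pi(x)=cu-I(u)$ and $V^*(x)=V^\pi(x)+k(x)$. By the choice of $\theta^*$,
$$V^\pi(o)=0,\qquad Q^*(o,-1)=0,\qquad Q^*(o,1)=z_0:=\gamma\,\mathbb E_\nu k\in[0,\Delta^2].$$
Therefore $V^*(o)=\log\frac{1+e^{z_0}}2\le z_0$, which bounds the regret. The divergence between the trajectory laws is $(V^*(o)-z_0/2)+\frac12\mathbb E_\nu k\le\Delta^2$.

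Finally, the log-odds of both policies are at most $2\operatorname{artanh}\frac14+\frac8{15}<\log3$ in absolute value on $\mathcal X$, and at most $1/16$ at $o$. Since $H=(1-\gamma)\pi(1|o)\pi(-1|o)$, both policies satisfy the required bounds on $B$ and $\kappa$. Also $|\theta^*|\le1\le R$. ∎

### A.3 Errors in Policies and Moments

For a policy $f$ with values in $\Sigma_B$, let
$$K(f)=\mathbb E\big[\mathrm{KL}(\pi(s)\|f(s))+\mathrm{KL}(\pi(s^+)\|f(s^+))\big].$$

**Lemma 3.** We have $K(f)\le B\alpha(f)$. For every instrument $g$,
$$\Big|\mathbb E\big[g^\pi\,\overline{\log(\pi/f)}\big]-\mathbb E g^f\Big|\le\frac{7K(f)}{1-\gamma}.$$

*Proof.* At each state, $\mathrm{KL}(\pi\|f)\le\sum_a(\pi_a-f_a)\log(\pi_a/f_a)\le B\|\pi-f\|_1$. This proves the first claim.

For the term at $s$, the identity $\sum_af_ag^f_a=0$ gives
$$\sum_a\pi_a\Big(g^\pi_a\log\frac{\pi_a}{f_a}-g^f_a\Big)=\sum_a(g^\pi_a-g^f_a)(\pi_a-f_a)+\sum_ag^\pi_a\Big[\pi_a\log\frac{\pi_a}{f_a}-\pi_a+f_a\Big].$$
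Definition 2 implies $|g^\pi-g^f|\le3\|\pi-f\|_1$. By Pinsker's inequality, the first sum is at most $6\,\mathrm{KL}$ in absolute value. The brackets are nonnegative and add up to $\mathrm{KL}$, so the second sum is at most $\mathrm{KL}$ in absolute value.

For the term at $s^+$, the conditional mean of $\log(\pi/f)(a^+|s^+)$ given $(s,a,s^+)$ is $\mathrm{KL}(\pi(s^+)\|f(s^+))$. Adding the two contributions proves the claim. ∎

**Lemma 4.** Let $e=R\max_{j,k}|\hat H_{jk}-H_{jk}|+\|\hat b-b\|_\infty$. The output of Step 3 satisfies
$$\kappa\|\hat\theta-\theta^*\|_\infty\le2e+\frac{6\sqrt{M\eta}}{1-\gamma}.$$

*Proof.* The empirical and population objectives differ by at most $e$ on $\Theta$. Hence $\|H\hat\theta+b\|_\infty\le\|H\theta^*+b\|_\infty+2e$. Apply the triangle inequality, Lemma 1, and Assumption 2. ∎

## B Proof of Theorem 1

Since slack is at most regret, (b) implies (c). Clearly (c) implies (d).

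### B.1 (a) implies (b)

From each record keep $(s,a)$ or $(s^+,a^+)$ according to a fair coin. Let $\bar\nu$ be the law of the retained state.

For each action $a_0$, the pairs $(x,\mathbf 1\{a=a_0\})$ with $x\in\mathcal X$ are examples for the target $\pi(a_0|\cdot)$. Run the learner with accuracy $\epsilon'$, and raise its confidence by repetition and validation. At the auxiliary states, use empirical frequencies. Each of these five parts of $\mathcal S$ either has $\bar\nu$-mass below $\epsilon'$ or receives enough examples from a polynomial sample.

We obtain a $[0,1]^{n_a}$-valued predictor with mean squared Euclidean error $O(n_a\epsilon')$. Projection onto the convex set $\Sigma_B$ does not increase this error. The resulting policy $\hat f$ has $\alpha(\hat f)\lesssim n_a\sqrt{\epsilon'}$.

Run Steps 2 and 3 on $n$ fresh records with all weights equal to zero. Hoeffding's inequality, Lemma 3, and $|g^\pi-g^{\hat f}|\le3\|\pi-\hat f\|_1$ give, with probability $1-\delta$,
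$$e\lesssim\frac M{1-\gamma}\Big(\alpha(\hat f)+\sqrt{L_0/n}\Big).$$
Polynomial choices of $1/\epsilon'$ and $n$ make $e\le\kappa\epsilon/2$. Lemma 4 now gives (b). ∎

### B.2 An Estimator Gives a Weak Learner

**Lemma 5.** Assume (c), or assume (d) for a family with at most two cells per aggregation. For each $\tau\in(0,1)$ there is a known $\rho\ge1/\mathrm{poly}(D,1/\tau)$ with the following property. Given examples for any $\nu,p$ as in Definition 1 with $\mathrm{Var}_\nu(p)\ge\tau$, an algorithm running in time $\mathrm{poly}(D,1/\tau,\log(1/\delta))$ finds, with probability $1-\delta$, a circuit $h:\mathcal X\to\{-1,0,1\}$ with $\mathrm{Cov}_\nu(p,h)\ge\rho$.

*Proof.* We may assume $\Lambda\ge1$, and we take $\Lambda=1$ under (d). Put
$$\beta=\frac{\gamma\tau}{64\Lambda},\qquad U=\gamma\beta^2,\qquad \bar p=\mathbb E_\nu p.$$
Run the estimator with accuracy $U\tau/64$, and take the median of enough runs to make its failure probability at most $\tau/256$. Let $n$ bound the total number of trajectories used. We stop each run at its time limit, so the procedure is defined on all inputs.

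**Simulation.** Fix a quadratic $q$ with $|c|\le3\beta$ and with $|q|\le\frac12$ on $[0,\beta]$. Convert an example $(x,b)$ into a trajectory as follows. Enter with probability $1/2$. After entry, visit $x$ and draw $(a,y)$ from (1) with $u=\beta b$. All later actions are uniform.

Since (1) is affine, the result has exactly the law in Lemma 2 with $u=\beta p$. Call this the *real* model. If the label is instead taken from an independent example, we obtain the *shuffled* model, with $u\equiv\beta\bar p$.

The parameters of both models lie in $[-4U,4U]$. The terms $cu$ have equal means in the two models, and $I''\ge1$. Therefore
$$\theta^*_{\rm real}-\theta^*_{\rm shuffled}=\gamma\big(\mathbb E_\nu I(\beta p)-I(\beta\bar p)\big)\ge U\tau/2.\tag{3}$$

**Choice of $q$ under (c).** Take $q(z)=z$. Then $\Delta\le\beta^3$, and both models are exact with regret at most $\beta^6$. The estimation error is at most $U\tau/64+\Lambda\beta^3=U\tau/32$, except with probability $\tau/256$.

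**Choice of $q$ under (d).** Let $\zeta=\tau/(256n)$. For every triple $t_0,t_1,t_2$ in a grid of $[0,1]$ with mesh $\zeta$, let $q$ interpolate $F$ at $\beta t_0,\beta t_1,\beta t_2$. Use Hermite interpolation at repeated nodes.

On $[0,\beta]$ we have $|F|\le\beta$, $|F'|\le1$, and $|F''|\le6\beta$. Newton's interpolation formula then gives $|c|\le3\beta$, $|q'|\le2$, and $|q|\le3\beta$ on this interval.

The target $p$ takes at most two values. Some triple is within $\zeta$ of these two values and of $\bar p$. For that triple, $\Delta\le3\beta\zeta\le\zeta$ in both models.

By Lemma 2 and Pinsker's inequality, the $n$ simulated trajectories are within total variation $\sqrt n\,\zeta\le\tau/256$ of those of an optimal agent with the same transitions and parameter. The estimation error is again at most $U\tau/32$, except with probability $2\tau/256$.

**From a test to a predictor.** Let $T$ be a random bit whose conditional mean is $(\hat\theta+4U)/(8U)$, clipped to $[0,1]$. For the appropriate $q$, in each model $\mathbb ET$ is within $3\tau/256$ of $(\theta^*+4U)/(8U)$. By (3),
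$$\mathbb E_{\rm real}T-\mathbb E_{\rm shuffled}T\ge\frac\tau{16}-\frac{6\tau}{256}\ge\frac\tau{32}.$$

Choose $i$ uniformly from $\{1,\dots,n\}$. Fix real examples in the positions before $i$, shuffled examples in the positions after $i$, and all random coins. Let $T(x,b)$ be the output when $(x,b)$ is placed in position $i$. Define
$$h(x)=T(x,1)-T(x,0).$$
Changing position $i$ from shuffled to real changes the mean of $T$ by $\mathbb E_\nu[(p-\bar p)h]$. Summing over positions gives
$$\mathbb E\,\mathrm{Cov}_\nu(p,h)\ge\frac\tau{32n}=:4\rho.$$
The covariance is at most $1$, so it is at least $2\rho$ with probability at least $2\rho$.

Generate $O(\rho^{-1}\log(2/\delta))$ candidates $h$ for each of the polynomially many choices of $q$. Estimate their covariances with the label to within $\rho/2$ on fresh examples, and return the best candidate. ∎

### B.3 A Weak Learner Gives (a)

Put $\tau=\epsilon/4$ and take $\rho$ from Lemma 5. Let $\mathcal G$ be a grid of $[0,1]$ of polynomial size whose squared mesh is at most $\tau\rho^2/8$. Starting from a constant, we maintain a predictor $f:\mathcal X\to\mathcal G$. Each round uses fresh examples and has two steps.

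**Split.** Run Lemma 5 within each level set of $f$ that receives enough examples, and set $h=0$ on the others. Conditioning on a level set changes $\nu$ but not $p$, so the lemma applies. With a polynomial sample, every level set of mass at least $\tau/|\mathcal G|$ receives enough examples with high probability.

Suppose $\mathbb E\,\mathrm{Var}(p|f)\ge3\tau$. The lighter level sets contribute at most $\tau$ to this quantity, as do those with conditional variance below $\tau$. The remaining level sets thus have total mass at least $\tau$. Within each of them, Cauchy–Schwarz gives $\mathrm{Var}(\mathbb E[p|h])\ge\rho^2$. In all cases, therefore,
$$\mathbb E\,\mathrm{Var}(p\mid f,h)\le\max\big\{\mathbb E(p-f)^2-\tau\rho^2,\ 3\tau\big\}.$$

**Merge.** On each of the at most $3|\mathcal G|$ cells defined by $(f,h)$, average the labels from $n'$ new examples, using $0$ for an empty cell. Round the averages to $\mathcal G$ to obtain $f'$.

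A cell of mass $\mu$ that receives $k$ examples has expected squared error at most $2/(k+1)$, and $\mathbb E[1/(k+1)]\le1/(n'\mu)$. Before rounding, the expected integrated squared error is therefore at most $6|\mathcal G|/n'$. By Markov's inequality, a polynomial $n'$ makes this error at most $\tau\rho^2/8$, with any prescribed inverse-polynomial failure probability.

It follows that $\mathbb E(f'-\mathbb E[p|f,h])^2\le\tau\rho^2/2$. By orthogonality,
$$\mathbb E(p-f')^2\le\max\big\{\mathbb E(p-f)^2-\tau\rho^2/2,\ 4\tau\big\}.$$

After $\lceil2/(\tau\rho^2)\rceil$ rounds, the error is at most $4\tau=\epsilon$. Each round adds polynomially many gates to the circuit, and the failure probabilities can be chosen to total less than $0.1$. This proves (a) and completes Theorem 1. ∎

### B.4 Proof of Corollary 1

Consider the two-cell family $\{\{C,\mathcal X\setminus C\}:C\in\mathcal C\}$. Its exact entry models are also exact for $\mathcal P$, so it is learnable by Theorem 1.

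Labels of $C$ flipped at rate $\varrho<1/2$ have mean $p=\varrho+(1-2\varrho)\mathbf 1_C$. If $\mathbb E(f-p)^2\le\epsilon$, thresholding $f$ at $1/2$ has classification error at most $\epsilon/(1/2-\varrho)^2$. ∎

## C Proof of Theorem 2

Let $f^\circ$ minimize $\alpha$ over $\mathcal F$. Write $\alpha=\alpha(f^\circ)$ and $\omega=\alpha+L/n$. After adjusting constants, a union bound makes all the concentration statements below hold together with probability $1-\delta$.

**First stage.** Let $X_f=\log(\pi/f)(a|s)+\log(\pi/f)(a^+|s^+)$. Each summand $Z$ satisfies $|Z|\le B$ and $\mathbb Ee^{-Z}=1$. Since $z+e^{-z}-1\ge z^2/(2+|z|)$, we have $\mathbb EZ^2\le(2+B)\mathbb EZ$. Thus $\mathbb EX_f^2\lesssim MK(f)$.

By Bernstein's inequality, for every $f\in\mathcal F$ the fold-1 average of $X_f$ is within $K(f)/2+CML/n$ of $K(f)$. Since $\hat f$ minimizes this average, Lemma 3 gives
$$K(\hat f)\le3K(f^\circ)+CML/n\lesssim M\omega.\tag{4}$$

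**Weights.** Condition on fold 1. Fix $g$ and $Y$, and rescale so that $Y_{\max}=1$. Put
$$\xi=Y\dot g(s,\hat f(s),a),\qquad \Gamma(h)=\mathbb E[\xi^\top h(s)],\qquad \|h\|^2=\mathbb E\|h(s)\|_1^2,\qquad \sigma=\sqrt{L/n}.$$
The weights $w_i^\circ=\mathbb E[\xi\mid s=s_i]$ are feasible in (2). For all $h=f-\hat f$ with $f\in\mathcal F$, Bernstein's inequality gives
$$|\hat\Gamma(h)-\Gamma(h)|+|\Gamma_{w^\circ}(h)-\Gamma(h)|\lesssim\sigma(\|h\|+\sigma).$$
It also shows that $\|h\|_n+\sigma$ and $\|h\|+\sigma$ agree up to constant factors. The minimum in (2) is therefore $O(\sigma)$.

By Pinsker's inequality, $\|f^\circ-\hat f\|^2\le4\alpha+4K(\hat f)$. For the chosen weights, it follows that
$$|(\Gamma_w-\Gamma)(f^\circ-\hat f)|\lesssim\sigma^2+\|f^\circ-\hat f\|^2\lesssim M\omega.\tag{5}$$

**Moments.** Let $\mathbb E_n$ denote the fold-3 average. Then
$$\begin{aligned}
\hat\Psi(g,Y)-\mathbb E[g^\pi Y]={}&(\mathbb E_n-\mathbb E)[g^{\hat f}Y]+\frac1n\sum_iw_i^\top\big(e_{a_i}-\pi(s_i)\big)\\
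&+(\Gamma_w-\Gamma)(\pi-f^\circ)+(\Gamma_w-\Gamma)(f^\circ-\hat f)\\
&-\Big(\mathbb E[(g^\pi-g^{\hat f})Y]-\Gamma(\pi-\hat f)\Big).
\end{aligned}$$
We bound the five terms in order.

1. The first is $O(\sqrt{L_0/n})$ by Hoeffding's inequality.
2. Condition also on fold 2 and on the states $s_i$ of fold 3. The weights are then fixed, and the actions are independent with laws $\pi(s_i)$. The second term is thus also $O(\sqrt{L_0/n})$.
3. The third is at most $(\mathbb E_n+\mathbb E)\|\pi(s)-f^\circ(s)\|_1\lesssim\omega$ in absolute value, by Bernstein's inequality.
4. The fourth is bounded by (5).
5. The fifth is at most $\|\pi-\hat f\|^2\le2K(\hat f)$ in absolute value, by Definition 2.

Undo the rescaling. For $\hat b$, apply Lemma 3 and (4), and apply Hoeffding's inequality to $\mathbb E_ng^{\hat f}$. We obtain
$$e\lesssim\frac M{1-\gamma}\Big(\sqrt{L_0/n}+M\omega\Big).$$
Lemma 4 completes the proof. ∎

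**Proof of Corollary 2.** Altering the policy along an instrument preserves the tree, so $\eta=0$. Every policy has $J\le2R+\log n_a$, and the uniform one-leaf policy has $J\ge-2R+\log n_a$. The chosen tree therefore has at most $k=\lfloor1+4R/c_0\rfloor$ leaves.

There are at most $(8D)^k$ such trees. By a volume bound, $\Sigma_B$ has an $\ell_1$-net of radius $1/N$ with at most $(3N)^{n_a}$ points. Let $\mathcal F$ contain all these trees with leaf values in the net. Then $\min_f\alpha(f)\le2/N$, and Theorem 2 applies. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

We use two standard facts about a class of VC dimension $v$ (see Blumer et al., 1989).

- It has at most $(n+1)^v$ traces on $n$ points.
- Fix a member $C$ and draw $n\ge2$ independent points. With probability $1-\delta$, every member that agrees with $C$ on the sample differs from $C$ on a set of probability $O((v\log n+\log(1/\delta))/n)$.

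Reserve $n=\lfloor N/4\rfloor$ records, and draw points from $\bar\nu$ as in Section B.1. Keep one representative in $\mathcal C$ for each trace on these points.

Unions of cells shatter any set that contains one point per cell. The true aggregation thus has at most $v$ cells. Numbering the cells in binary shows that membership in $\ell=\lceil\log_2(v+1)\rceil$ sets of $\mathcal C$ determines the cell.

Let $\mathcal F$ consist of all policies that depend on $x$ only through membership in some $\ell$ representatives, and that take all their values in the net used for Corollary 2. Then
$$\log|\mathcal F|\le\ell v\log(n+1)+(2^\ell+4)\,n_a\log(3N).$$
Replace each of the $\ell$ true sets by its representative, and round the choice probabilities to the net. With probability $1-\delta/2$, this gives
$$\min_{f\in\mathcal F}\alpha(f)\lesssim\frac{\ell\,\big(v\log N+\log(\ell/\delta)\big)}N.$$
Applying Theorem 2 to the remaining records proves (i).

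### D.2 Lower Bounds

We use the standard comparison of a null model with a mixture. If the mixture has $\chi^2$ divergence at most $1$ from the null, their total variation distance is at most $1/2$. Every estimator then errs by at least half the parameter gap, with probability at least $1/4$, under the null or under some component.

Apply Lemma 2 with $q(z)=\lambda z$, where $\lambda=F(\beta)/\beta\in(0,1]$ and $0<\beta\le1/4$. The null has $u\equiv0$ and $\theta^*=0$. Each alternative has $u\in\{\pm\beta\}$ and $\theta^*=\gamma I(\beta)\ge\gamma\beta^2/2$. In all these models $\Delta=0$, so the agent is optimal.

The likelihood ratio of one trajectory is $1+\mathbf 1\{\text{entry}\}\,a\,u(x)(1+\lambda y)$. If $u,u'$ are independent draws from the mixing distribution, then
$$1+\chi^2=\mathbb E\Big(1+\tfrac{1+\lambda^2}2\,\mathbb E_\nu[uu']\Big)^N.\tag{6}$$

**Part (ii).** Let $\nu$ be uniform on $k\le v$ shattered points. Take $u=\beta(2\cdot\mathbf 1_C-1)$, where $C\in\mathcal C$ has a uniformly random trace on those points. All these models are exact.

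Here $\mathbb E_\nu[uu']$ is $\beta^2$ times an average of $k$ independent signs. Hence (6) is at most $\exp(N^2\beta^4/(2k))$. The choice $\beta^2=\min(1/16,\sqrt k/N)$ gives $\chi^2<1$ and the lower bound $\frac\gamma{64}\min(1,\sqrt k/N)$. Take $k=v$, or $k=N^2$ if $v=\infty$.

For the other term, keep the null transitions and compare optimal agents with $\theta^*=0$ and $\theta^*=1/(2\sqrt N)$. Only the entry probability differs, and both are exact entry models. We have $1+\chi^2=(1+\tanh^2(\theta^*/2))^N\le e^{1/16}$, which gives the bound $1/(4\sqrt N)$.

**Part (iii).** Let $\nu$ be uniform on $\{0,1\}^D$, and take $u(x)=\beta(2x_j-1)$ with $j$ uniform. Distinct coordinates are orthogonal, so (6) gives $\chi^2\le e^{N\beta^2}/D$. This is at most $1$ for $\beta^2=\min(1/16,(\log D)/N)$. The claim follows from $v\le\log_2(2D+2)\le5\log D$.

**Part (iv).** Keep the null transitions and the uniform policy, and set $\theta^*=\sqrt{\eta_0}$. The regret is $(1-\gamma)\log\cosh(\theta^*/2)\le\eta_0$. The data have the same law as under $\theta^*=0$, so the bound follows. ∎
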